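# Substructuring under Material Stability Alone: Subdomain Size for Scalar Nonlocal Problems and Obstructions for Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumann–Neumann, FETI and BDDC methods require the energy to be a sum of nonnegative subdomain energies. Existing nonlocal constructions obtain such a splitting from a nonnegative kernel. We ask whether stability of the material is enough. Our kernels have horizon $\delta$ and may be heterogeneous and sign-changing. They are dominated by an integrable reference kernel, and their energy on $\mathbb R^d$ is at least $1/\kappa$ times the reference energy.

For scalar problems we construct an explicit splitting, with well-posed Neumann problems, on subdomains of diameter $\delta\exp(c\sqrt\kappa)$. For $d\ge2$, no splitting can improve the worst-case order $\sqrt\kappa$ of the exponent. For systems we obtain a splitting when one null Lagrangian makes the apparent stiffness of all large cubes uniformly positive. Stability alone is insufficient for systems: we exhibit stable tensor kernels, heterogeneous in two dimensions and homogeneous in three, for which no fixed subdomain size works on all domains.

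**Keywords:** Domain decomposition, nonlocal substructuring, sign-changing kernel, material stability, peridynamics, nonlocal Schur complement, polyconvexity.

## 1. Introduction

Most scalable substructuring methods begin by writing the stiffness matrix as a sum of positive semidefinite subdomain matrices. These define the local Neumann problems of the Neumann–Neumann, FETI and BDDC methods [21, 22], and the local eigenproblems of spectral coarse spaces [23]. For a differential equation with a nonnegative energy density, one obtains them by integrating over each subdomain.

We study this first step for the nonlocal Dirichlet problem
$$-\int_{\mathbb R^d} C(x,x')\,[u(x')-u(x)]\,dx'=f(x)\quad\text{in }\Omega,\qquad u=0\quad\text{outside }\Omega. \tag{1.1}$$
Here $u(x)\in\mathbb R^n$, and $C$ vanishes when $|x-x'|$ exceeds the horizon $\delta$.

Aksoylu and Parks [1] introduced substructuring for (1.1), using two subdomains and an interface of width $\delta$. They proposed extending it to Neumann–Neumann, FETI-DP and BDDC methods. They took $C$ to be positive, as a sufficient condition for material stability. The later many-subdomain framework [2] and the FETI solvers [3, 4] also work with nonnegative kernels. In that case one can share each bond among the subdomains that contain it.

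Stable kernels need not be positive, however. Sign changes occur in peridynamics [5, 6], in correspondence models [8], and in kernels learned from data [7]. A negative bond is then stabilized by other bonds, which may belong to other subdomains. It is no longer clear that nonnegative subdomain energies exist.

The closest earlier results are algebraic. All positive semidefinite matrices with a given sparsity graph split over its cliques exactly when the graph is chordal [9]. This covers chains of subdomains but not general decompositions. Algebraic domain decomposition avoids the difficulty by weakening the splitting identity to an inequality [10], or by modifying the matrix [11]. Strictly positive trigonometric polynomials are sums of squares [12], but this concerns translation invariant operators, and our symbols vanish at the origin. Smooth blending of energies, which we also use, has been analyzed for atomistic-to-continuum coupling in [13].

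We know of no earlier result on exact splittings for general heterogeneous stable kernels. In §2 we define the stability ratio $\kappa$, and in §3 we formulate the splitting problem. The main estimate is a weighted stability inequality, proved in §4. In §5 it yields a splitting of *every* $\kappa$-stable scalar kernel on subdomains of size $\delta\exp(c\sqrt\kappa)$, together with mesh independent estimates for the subdomain Schur complements. In §6 we show, for $d\ge2$ and large $\kappa$, that *this size is necessary in the worst case, up to the constant in the exponent*. Systems are treated in §7, where polyconvexity enters. We summarize the results in §8.

## 2. Stable Kernels

Fix an even integrable function $J$ with $J\ge1$ on the unit ball and $J=0$ outside it. The indicator of the ball gives the canonical kernel of [1]. For $d\ge2$, the truncated peridynamic profile $1/|z|$ is also allowed. The reference kernel is $J((x'-x)/\delta)$. **From now on lengths are measured in units of the horizon, so $\delta=1$.**

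A *kernel* is a measurable function $C(x,x')=C(x',x)$ with values in the symmetric $n\times n$ matrices. Its energy and the reference energy on a set $A$ are
$$a(u)=\frac12\iint [u(x')-u(x)]\cdot C(x,x')[u(x')-u(x)]\,dx'dx,$$
$$E_A(u)=\frac12\int_A\int_A J(x'-x)\,|u(x')-u(x)|^2\,dx'dx,\qquad E=E_{\mathbb R^d}.$$

**Definition 1.** A kernel is *$\kappa$-stable* if $|C(x,x')|\le J(x'-x)$ and
$$a(u)\ge\kappa^{-1}E(u)\qquad\text{for all }u\in L_2(\mathbb R^d)^n .$$
It is *stable* if it is $\kappa$-stable for some $\kappa\ge1$.

The form $E$ has Fourier symbol $\int J(z)(1-\cos\xi\cdot z)\,dz$, which is comparable to $\min(|\xi|^2,1)$. For a homogeneous material, stability therefore says that plane waves have real frequencies, with no degeneracy at long or short wavelengths. We assume no continuity, periodicity or sign of $C$.

Constants implied by $\lesssim$ depend only on $d$, $n$ and $J$ unless stated otherwise. Real quadratic forms are extended to complex functions by adding their values on the real and imaginary parts.

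## 3. A Variational Formulation of the Splitting Problem

Functions on a bounded domain $\Omega$ are extended by zero.

**Definition 2.** A *splitting of size $H$ on $\Omega$* is a finite sum $a=\sum_i a_i$ on $L_2(\Omega)^n$, in which each $a_i$ is a nonnegative quadratic form depending only on the restriction of $u$ to a measurable set of diameter at most $H$.

The sets may overlap arbitrarily, and the $a_i$ need not be bond energies.

**Remark 1.** The two-domain problem of [1] always splits. In its block arrowhead stiffness matrix, assign $K_{\Gamma2}K_{22}^{-1}K_{2\Gamma}$ to the second subdomain and the remainder of $K_{\Gamma\Gamma}$ to the first. Both subdomain matrices are then semidefinite. The obstructions below are thus invisible with two subdomains.

A *bond field* is a function $\Phi(x,z)$ with $|z|\le1$. Its norms are taken with respect to $d\nu=\frac12J(z)\,dx\,dz$. Unlabelled norms are $L_2$ norms. We set
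$$Du(x,z)=u(x+z)-u(x),\qquad\text{so that}\quad E(u)=\|Du\|^2 .$$
A function on $\mathbb R^d$ multiplies a bond field through its value at $x$.

Fix a smooth radial $\rho\ge0$ with integral one, supported in $|z|\le1/100$, and write $U=\rho*u$. Both $\nabla U(x)$ and $U(x)-u(x)$ are integrals of $Du(x,\cdot)$ against bounded functions. Hence
$$\|\nabla U\|_{L_2(A)}^2+\|u-U\|_{L_2(A)}^2\lesssim E_{A'}(u) \tag{3.1}$$
whenever $A'$ contains the unit neighborhood of $A$.

Fix $\varphi\in C_c^\infty((-1,1)^d)$ with $\varphi\ge0$ and $\sum_{j\in\mathbb Z^d}\varphi(x-j)^2=1$. For $\ell\ge2$, put
$$\varphi_j(x)=\varphi(x/\ell-j),\qquad Q_j=\ell\,\big(j+(-2,2)^d\big),\qquad Q=Q_0 .$$
Every bond has both endpoints in at least one, and at most $4^d$, of these cubes. Let $\omega_j(x,x')$ be the reciprocal of that number if $x,x'\in Q_j$, and zero otherwise. The energies $E_j$ with kernels $\omega_jJ$ satisfy
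$$\sum_jE_j=E,\qquad 4^{-d}E_{Q_j}\le E_j\le E_{Q_j}. \tag{3.2}$$
This is the bond-sharing rule of [2], applied to the reference kernel.

**Lemma 1.** Let $u\in L_2(Q)^n$. There are $v_0\in L_2(Q)^n$, $v_1\in H^1_0(Q)^n$ and a matrix field $g\in H^1$, supported in $[-\ell,\ell]^d$, such that
$$\varphi_0Du=D(v_0+v_1)+g(x)z+Z,$$
$$\|v_0\|+\|\nabla v_1\|+\|g\|+\ell\|\nabla g\|+\ell\|Z\|\lesssim E_Q(u)^{1/2}.$$

*Proof.* Subtract a constant so that $U$ has mean zero on $Q'=(-\ell-1,\ell+1)^d$. By (3.1) and the classical Poincaré inequality, $\|U\|_{L_2(Q')}\lesssim\ell E_Q(u)^{1/2}$. Take
$$v_0=\varphi_0(u-U),\qquad v_1=\varphi_0U,\qquad g=-U\otimes\nabla\varphi_0 .$$
Since $D(\varphi_0u)=\varphi_0Du+u(x+z)D\varphi_0$, the remainder is
$$Z=-[u(x+z)-U(x)]\,D\varphi_0-U(x)\,[D\varphi_0-z\cdot\nabla\varphi_0].$$
It vanishes unless $x,x+z\in Q'$. The bounds follow from (3.1), $|\nabla\varphi_0|\lesssim\ell^{-1}$ and $|\nabla^2\varphi_0|\lesssim\ell^{-2}$. ∎

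Our counterexamples will be built from the following observation.

**Lemma 2.** Let $k$ be a bounded kernel that vanishes for $|x-x'|>1$ and satisfies $\int k(x,x')\,dx'=0$. Then $\iint u(x)\cdot k(x,x')u(x')$ is the energy of the kernel $-k$.

In particular, let $W_x(F)=\sum W^{ij}_{\alpha\beta}(x)F_{\alpha i}F_{\beta j}$ have bounded coefficients, symmetric in $(i,j)$ and in $(\alpha,\beta)$. Then $\int W_x(\nabla U)\,dx$ is the energy of a bounded kernel of horizon at most one.

*Proof.* For the first claim, expand the product in the definition of $a$. For the second, take
$$k_{\alpha\beta}(x,x')=\sum_{i,j}\int W^{ij}_{\alpha\beta}(w)\,\partial_i\rho(w-x)\,\partial_j\rho(w-x')\,dw .\qquad ∎$$

## 4. A Weighted Stability Inequality

In this section $n=1$. Let $B$ be a real bond field with $|B|\le1$, and put $b(\Phi)=\int B|\Phi|^2d\nu$. We assume only that
$$b(Dv)\ge0\qquad\text{for all }v\in L_2(\mathbb R^d). \tag{4.1}$$

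We want to show that $b(\varphi_0Du)$ is almost nonnegative. The difficulty is the term $g(x)z$ in Lemma 1, which need be neither small nor of the form $Dv$. We first handle it under an $L_4$ bound, and then show how to obtain that bound.

### 4.1. Fields with a fourth moment

The test functions in the next proof are modeled on the spirals in Nash's isometric embedding construction [14].

**Lemma 3.** Let $\Phi=Dw+g(x)z$, where $w\in L_2(Q)$ and $g$ is Lipschitz with support in $Q$, both real. If $\|\Phi\|_{L_4}\le\Gamma\ell^{d/4}$ and $|\nabla g|\le\Gamma/\ell$, then
$$-b(\Phi)\lesssim\Gamma^2\ell^{d-1/3}.$$

*Proof.* By homogeneity take $\Gamma=1$. The field $\Phi$ vanishes unless $x$ lies in the unit neighborhood of $Q$, so Hölder's inequality gives $\|\Phi\|^2\lesssim\ell^d$.

Let $r=\ell^{2/3}$, $k=\ell^{-1/3}$ and $\psi_m(x)=\varphi(x/r-m)$. Retain the $O((\ell/r)^d)$ indices $m\in\mathbb Z^d$ for which the support of $\psi_m$ meets that neighborhood. Define
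$$w_m(x)=w(x)+g(rm)\,x,\qquad v_m=\psi_m\,\frac{e^{\mathrm ikw_m}}{\mathrm ik}\in L_2(\mathbb R^d).$$
Then
$$e^{-\mathrm ikw_m(x)}Dv_m=\psi_m\frac{e^{\mathrm ikDw_m}-1}{\mathrm ik}+D\psi_m\frac{e^{\mathrm ikDw_m}}{\mathrm ik}=:\psi_m\Phi+Z_m .$$
The function $t\mapsto(e^{\mathrm ikt}-1)/(\mathrm ik)$ is $1$-Lipschitz and differs from $t$ by at most $kt^2/2$. Also $|Dw_m-\Phi|\lesssim r/\ell$ on the support of $\psi_m$. Therefore
$$|Z_m|\lesssim\psi_m\,(r/\ell+k\Phi^2)+|D\psi_m|/k,$$
$$\sum_m\|Z_m\|^2\lesssim\ell^d\Big(\frac{r^2}{\ell^2}+k^2+\frac1{k^2r^2}\Big)=3\ell^{d-2/3}.$$

A factor of modulus one does not change $b$, and $\sum_mb(\psi_m\Phi)=b(\Phi)$. By (4.1) and the Cauchy–Schwarz inequality,
$$0\le\sum_mb(Dv_m)\le b(\Phi)+2\|\Phi\|\Big(\sum_m\|Z_m\|^2\Big)^{1/2}+\sum_m\|Z_m\|^2 .$$
The last two terms are $O(\ell^{d-1/3})$. ∎

### 4.2. Gaining a fourth moment by Chebyshev iteration

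Let $X=L_2(Q)\times H_0^1(Q)$, with $\|\mathbf v\|_X^2=\|v_0\|^2+\|\nabla v_1\|^2$, and let $\mathcal D\mathbf v=D(v_0+v_1)$. We approximately minimize $b(\mathcal D\mathbf v+G)$ by a polynomial iteration. Here $X$ serves as an auxiliary space in the sense of [16], and the polynomials are those of a classical accelerated Landweber method [15].

**Lemma 4.** There are constants $\alpha,c>0$, depending only on $d$ and $J$, with the following property. For every real $G\in L_2(\nu)\cap L_4(\nu)$ and every odd $N\ge3$, there is a real $w\in L_2(Q)$ such that
$$\|Dw+G\|_{L_4}\le e^{\alpha N}\|G\|_{L_4},$$
$$b(Dw+G)\le b(\mathcal D\mathbf v+G)+cN^{-2}\|\mathbf v\|_X^2\qquad\text{for all }\mathbf v\in X .$$

*Proof.* **Operator bounds.** Put $Ah(x,z)=\int_0^1z\cdot h(x+tz)\,dt$, so that $Dv_1=A\nabla v_1$. Since $J$ is integrable, $D$ and $A$ are bounded from $L_p(\mathbb R^d)$ to $L_p(\nu)$ for every $p\ge1$. In particular $\|\mathcal D\|^2\le\Lambda$ for some $\Lambda=\Lambda(d,J)$. Moreover,
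$$\mathcal D\mathcal D^*=D1_QD^*+A\Pi A^*,$$
where $\Pi$ is the orthogonal projection onto $\nabla H_0^1(Q)$.

Odd reflection reduces $\Pi$ to periodic second-order Riesz transforms. It is therefore bounded on $L_4$, and by scaling its norm does not depend on $\ell$. Thus $\mathcal K=\Lambda^{-1}\mathcal D\mathcal D^*B$ has norm at most some $M=M(d,J)$ on $L_4(\nu)$. On the other hand, (4.1) shows that $T=\Lambda^{-1}\mathcal D^*B\mathcal D$ satisfies $0\le T\le1$ on $X$.

**The polynomial.** For $t=\sin^2\theta$, set
$$R(t)=\frac{\sin N\theta}{N\sin\theta}=\prod_{m=1}^{(N-1)/2}\Big(1-\frac t{\sin^2(m\pi/N)}\Big)=:1-tp(t).$$
We use the identity
$$\frac{N^2}{\sin^2N\theta}=\sum_{m=0}^{N-1}\frac1{\sin^2(\theta+m\pi/N)} .$$
At least two of the angles on the right lie within $\pi/N$ of $\pi\mathbb Z$, and one of these has $m\ne0$. The sum is therefore at least $1/t+N^2/\pi^2$. With $\varepsilon=\pi^2/N^2$ this gives $R(t)^2\le\varepsilon/(t+\varepsilon)$, and hence
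$$2p(t)-tp(t)^2=\frac{1-R(t)^2}{t}\ge\frac1{t+\varepsilon}\qquad\text{on }[0,1]. \tag{4.2}$$

**The iterate.** With $\mathbf y=\Lambda^{-1}\mathcal D^*BG$ we have
$$b(\mathcal D\mathbf v+G)=b(G)+\Lambda\big[(T\mathbf v,\mathbf v)+2(\mathbf y,\mathbf v)\big].$$
Take $\mathbf w=-p(T)\mathbf y$ and $w=w_0+w_1$. By (4.2) and the spectral theorem, every $\mathbf v\in X$ satisfies
$$(T\mathbf w,\mathbf w)+2(\mathbf y,\mathbf w)\le-\big((T+\varepsilon)^{-1}\mathbf y,\mathbf y\big)\le\big((T+\varepsilon)\mathbf v,\mathbf v\big)+2(\mathbf y,\mathbf v).$$
This proves the energy estimate.

Finally, $Dw+G=R(\mathcal K)G$. Define $\alpha>0$ by $\sinh^2\alpha=M$. The product formula bounds the norm of $R(\mathcal K)$ on $L_4$ by
$$R(-M)=\frac{\sinh N\alpha}{N\sinh\alpha}\le e^{\alpha N}.\qquad ∎$$

### 4.3. The main estimate

Lemma 3 tolerates a loss of a small power of $\ell$ in the $L_4$ norm. We can therefore afford a number of iterations proportional to $\log\ell$.

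**Theorem 1.** Let $n=1$ and $|B|\le1$, and assume (4.1). There is $c_0=c_0(d,J)$ such that, for all $\ell\ge2$, $j\in\mathbb Z^d$ and $u\in L_2(Q_j)$,
$$b(\varphi_jDu)\ge-\frac{c_0}{(\log\ell)^2}\,E_{Q_j}(u).$$

*Proof.* Translate so that $j=0$, and normalize $E_Q(u)=\ell^d$. Since $|b(\varphi_0Du)|\le E_Q(u)$, we may assume that $\ell$ is large.

Take $\mathbf v=(v_0,v_1)$ and $g$ from Lemma 1. Put $s=(\log\ell)^2$, and let $\tilde g$ be the mollification of $g$ at scale $\ell/s$. It is supported in $Q$, and
$$\|g-\tilde g\|\lesssim\ell^{d/2}/s,\qquad|\tilde g|+\ell|\nabla\tilde g|\lesssim s^{d/2}.$$
For $G=\tilde g(x)z$ it follows that
$$|b(\varphi_0Du)-b(\mathcal D\mathbf v+G)|\lesssim\ell^d/s,\qquad\|\mathbf v\|_X^2\lesssim\ell^d .$$

Apply Lemma 4 to $G$. Then apply Lemma 3 to $Dw+G$, with $\Gamma$ a constant multiple of $e^{\alpha N}s^{d/2}$. The result is
$$-b(\varphi_0Du)\lesssim\ell^d\big(s^{-1}+N^{-2}+e^{2\alpha N}s^d\ell^{-1/3}\big).$$
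Let $N$ be an odd integer nearest to $(\log\ell)/(12\alpha)$. Then $e^{2\alpha N}\lesssim\ell^{1/6}$, and all three terms in parentheses are $O((\log\ell)^{-2})$. ∎

## 5. A Nonlocal Multi-Domain Problem

### 5.1. Subdomain energies

We blend the semidefinite part $a-\kappa^{-1}E$ smoothly, and distribute the margin $\kappa^{-1}E$ by counting bonds.

**Theorem 2.** There is $c_1=c_1(d,J)$ with the following property. Let $C$ be a $\kappa$-stable scalar kernel, and let $\ell\ge\exp(c_1\sqrt\kappa)$. Then the energies $a_j$ of the kernels
$$C_j=\frac{\varphi_j(x)^2+\varphi_j(x')^2}{2}\,\big(C-\kappa^{-1}J\big)+\kappa^{-1}\omega_jJ$$
depend only on $u|_{Q_j}$ and satisfy
$$\sum_ja_j=a,\qquad\frac1{2\kappa}E_j\le a_j\le3\cdot4^dE_j . \tag{5.1}$$
In particular, $a$ has a splitting of size $4\sqrt d\,\ell$ on every bounded domain.

*Proof.* The kernels $C_j$ sum to $C$, and $C_j$ vanishes outside $Q_j\times Q_j$. The field
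$$B(x,z)=\frac{C(x,x+z)-\kappa^{-1}J(z)}{2J(z)}$$
satisfies $|B|\le1$ and (4.1). By the symmetry of $C$,
$$a_j(u)=2b(\varphi_jDu)+\kappa^{-1}E_j(u).$$
The upper bound follows from (3.2). Theorem 1 and (3.2) give
$$a_j\ge\big(\kappa^{-1}-2\cdot4^dc_0(\log\ell)^{-2}\big)E_j .$$
It suffices to take $c_1\ge1$ with $c_1^2\ge4^{d+1}c_0$. ∎

The kernels $C_j$ are explicit. The iteration of Lemma 4 is used only in the proof.

### 5.2. Stiffness and Schur complement matrices

Partition $\Omega$ into sets $\Omega_i$ of any shape. Assign each cube $Q_j$ that meets $\Omega$ to one $\Omega_i$ that it meets. Let $\Omega^{(i)}$ be the union of the cubes assigned to $\Omega_i$, and let $a^{(i)}$ and $E^{(i)}$ be the corresponding sums of the $a_j$ and $E_j$.

The set $\Omega^{(i)}$ lies within distance $4\sqrt d\,\ell$ of $\Omega_i$. By (5.1), (3.1) and the Poincaré inequality, $a^{(i)}$ is coercive on $L_2(\Omega^{(i)})$ modulo constants on its connected components. Thus the local Neumann problems are well posed.

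**Corollary 1.** Under the hypotheses of Theorem 2, discretize $a^{(i)}$ and $E^{(i)}$ in any finite element subspace of $L_2(\Omega)$. The matrices of the $a^{(i)}$ assemble exactly to the stiffness matrix of (1.1). The Schur complements $S^{(i)}$ of $a^{(i)}$ and $S_J^{(i)}$ of $E^{(i)}$ satisfy
$$\frac1{2\kappa}S_J^{(i)}\le S^{(i)}\le3\cdot4^dS_J^{(i)} .$$

*Proof.* Sum (5.1) over the cubes of a subdomain, and minimize over its interior unknowns. ∎

**Remark 2.** The standard condition number bound for BDDC and FETI-DP is the squared norm of the interface averaging operator in the energy $\sum_iS^{(i)}$ [21]. For fixed primal constraints and averaging weights, it exceeds its value for the positive kernel $J$ by a factor of at most $6\cdot4^d\kappa$. This factor is independent of the mesh, the horizon and the number of subdomains.

## 6. A Lower Bound for the Subdomain Size

### 6.1. Reduction to the plane

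Let $d\ge2$, write $x=(\bar x,x^\perp)\in\mathbb R^2\times\mathbb R^{d-2}$, and put $\Omega_L=(-L,L)^d$. Suppose that $C$ is invariant under translations in $x^\perp$. For a function $f$ on $\mathbb R^2$, let $a^\flat(f)$ be the energy of $f(\bar x)$ per unit volume in $x^\perp$. Define $E^\flat$ in the same way. For $d=2$ these are just $a$ and $E$.

**Lemma 5.** Suppose that such a kernel satisfies $|C|\lesssim J$ and has splittings of size $H\ge1$ on $\Omega_L$ for arbitrarily large $L$. Put $P_j=H(j+[-2,2]^2)$ for $j\in\mathbb Z^2$. Then there are nonnegative forms $a_j$ on $L_2(P_j)^n$ such that:

1. $a^\flat(f)=\sum_ja_j(f)$ for compactly supported $f\in L_2$;
2. $a_j$ vanishes on constants;
3. $a_j(f)\lesssim H^2\sup_{P_j}|\nabla f|^2$ for Lipschitz $f$.

*Proof.* The set associated with each piece of a splitting projects into some $P_j$. Group the pieces accordingly.

Fix $\eta\in C_c^\infty((-1,1)^{d-2})$ with $\|\eta\|=1$, omitting this factor if $d=2$. Evaluate the $j$th group at $L^{1-d/2}1_{\Omega_L}f(\bar x)\eta(x^\perp/L)$. This defines a nonnegative form on $L_2(P_j)^n$. It is bounded uniformly in $L$, because each group is dominated by $a$.

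Pass to a diagonal subsequence that converges in the weak operator topology for every $j$. If $f$ has compact support, only finitely many $j$ contribute, and their sum tends to $a^\flat(f)$. This proves 1.

For a constant vector $p$ and a cutoff $\zeta$ equal to one on $P_j$, we get
$$a_j(p)\le a^\flat(\zeta p)\lesssim|p|^2\|\nabla\zeta\|^2 .$$
In the plane, logarithmic cutoffs make the right side arbitrarily small. This proves 2.

For 3, subtract a value of $f|_{P_j}$. Extend the result to a function supported in the doubled square, with a comparable Lipschitz constant. Then use $a_j\le a^\flat\lesssim\|\nabla\cdot\|^2$. ∎

### 6.2. A defect stabilized from far away

**Theorem 3.** Let $n=1$ and $d\ge2$. There are $c_2>0$ and $\kappa_0$, depending only on $d$ and $J$, with the following property. For every $\kappa\ge\kappa_0$, some $\kappa$-stable kernel has no splitting of size $\exp(c_2\sqrt\kappa)$ on any sufficiently large $\Omega_L$.

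The material is stiff in the radial direction and soft in the angular direction, as in Meyers' example [17]. We add a negative defect at the center, which is stabilized by angular stiffness accumulated over exponentially many horizons.

*Proof.* **The kernel.** Let $\lambda>0$ be small, and let $(r,\theta)$ be polar coordinates for $\bar x$. Put
$$R=\tfrac1{10}\exp(\lambda^{-1/2}),\qquad\Sigma=\{\tfrac1{10}<r<R,\ |\theta|<\pi/4\}.$$
With $U=\rho*u$, define
$$g(r,x^\perp)=\int_{-\pi/4}^{\pi/4}\theta\,U\,d\theta,\qquad m_u(x^\perp)=\int_{1/10}^{1/5}g\,dr .$$
In the variable $t=\log(10r)\in(0,\lambda^{-1/2})$,
$$\sup_tg^2\le\sqrt\lambda\int g^2dt+2\int|gg_t|\,dt\le2\lambda^{-1/2}\int(g_t^2+\lambda g^2)\,dt .$$
We have $\int g_t^2dt\lesssim\int_\Sigma|\partial_rU|^2d\bar x$. Since $\theta$ has mean zero, the Poincaré inequality in $\theta$ gives $\int g^2dt\lesssim\int_\Sigma|\nabla U|^2d\bar x$.

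Integrate in $x^\perp$ and use (3.1). For some $c_*\in(0,1]$ independent of $\lambda$, the form
$$a(u)=\int_{\Sigma\times\mathbb R^{d-2}}|\partial_rU|^2dx+2\lambda E(u)-c_*\sqrt\lambda\int|m_u|^2dx^\perp$$
then satisfies $a\ge\lambda E$.

The functional $m_u(x^\perp)$ integrates $u$ against a translate of a fixed bounded function of mean zero, supported in a ball of radius $1/4$. Lemma 2 therefore applies to both the first and the last term. Hence $a$ has a kernel with $|C|\le\Lambda_0J$, where $\Lambda_0$ is independent of $\lambda$. For $\lambda=\Lambda_0/\kappa$, the kernel $C/\Lambda_0$ is $\kappa$-stable. It is invariant under translations in $x^\perp$.

**Two test functions.** Choose a smooth real $f$ on $\mathbb R^2$ with $|\nabla f|\lesssim(1+r)^{-1}$ such that
$$f=\theta\ \text{ on }\{\tfrac1{20}\le r\le2R,\ |\theta|\le\pi/2\},\qquad f=0\ \text{ for }r\ge4R .$$
Because $\theta$ is harmonic and $\rho$ is radial, $\rho*f=\theta$ on $\Sigma$. Thus $m_f$ is a positive absolute constant, and
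$$a^\flat(f)=2\lambda E^\flat(f)-c_*m_f^2\sqrt\lambda,\qquad E^\flat(f)\lesssim\lambda^{-1/2}. \tag{6.1}$$

Let $\gamma\in(0,1/2)$ be a constant to be chosen, and set
$$r_0=\exp(\gamma\lambda^{-1/2}),\qquad H=r_0^{1/2},\qquad k=r_0^{1/4}.$$
Take a smooth $\psi$ with values in $[0,1]$, supported in $r_0\le r\le10R$, equal to one for $2r_0\le r\le5R$, and satisfying $|\nabla\psi|\lesssim1/r$. Put
$$v=\psi\,\frac{e^{\mathrm ikf}}{\mathrm ik}.$$

**The energy of $v$ exceeds that of $f$.** On bonds based in $2r_0+1\le r\le4R+1$,
$$|Dv|\ge|Df|-\tfrac k2|Df|^2\ge(1-O(1/k))\,|Df| .$$
Bonds based further out have $Df=0$. Those based further in contribute $O(\log r_0)$ to $E^\flat(f)$. Hence
$$E^\flat(v)\ge E^\flat(f)-O\big((\gamma+1/k)\lambda^{-1/2}\big).$$
Since $m_v=0$, we also have $a^\flat(v)\ge2\lambda E^\flat(v)$. Fix $\gamma$ small, depending only on $d$ and $J$. For all small $\lambda$, (6.1) then gives
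$$a^\flat(v)-a^\flat(f)\ge\tfrac12c_*m_f^2\sqrt\lambda . \tag{6.2}$$

**A splitting forbids this.** Suppose that splittings of size $H$ exist for arbitrarily large $L$, and take the forms $a_j$ of Lemma 5. If $P_j$ misses the support of $\psi$, then $a_j(v)=0\le a_j(f)$.

Otherwise, let $r_j$ be the distance from the center of $P_j$ to the origin, and let $\sigma_j$ be the value of $\psi e^{\mathrm ikf}$ at that center. Then $|\sigma_j|\le1$, and $r$ is comparable to $r_j\gtrsim r_0$ on $P_j$. On that square,
$$|\nabla v-\sigma_j\nabla f|\lesssim\frac1{r_j}\Big(\frac{kH}{r_j}+\frac1k\Big)\lesssim\frac1{kr_j}.$$
Property 3 and the triangle inequality for $a_j^{1/2}$ give
$$a_j(v)\le a_j(f)+O\big(H^2/(kr_j^2)\big).$$

Over these squares, $\sum H^2/r_j^2\lesssim\log R\lesssim\lambda^{-1/2}$. Summing over all $j$, we obtain
$$a^\flat(v)-a^\flat(f)\lesssim\lambda^{-1/2}\exp(-\gamma\lambda^{-1/2}/4).$$
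For small $\lambda$ this contradicts (6.2). The theorem follows with $c_2=\gamma/(2\sqrt{\Lambda_0})$. ∎

**Remark 3.** For $d\ge2$, the factor $(\log\ell)^{-2}$ in Theorem 1 cannot be replaced by $o((\log\ell)^{-2})$. Otherwise the proof of Theorem 2 would give splittings of size $\exp(o(\sqrt\kappa))$.

**Remark 4.** The obstruction survives discretization. Suppose that the piecewise constant stiffness matrices on a fixed cube have splittings of size $H$ along a sequence of mesh sizes tending to zero. Compose the pieces with the $L_2$ projections, group them into a fixed finite family of balls of diameter $3H$, and take weak operator limits. This gives a splitting of $a$ of size $3H$.

## 7. Vector-Valued Problems

The exponential in Lemma 3 requires a scalar unknown. For systems, an additional hypothesis is needed.

### 7.1. A sufficient condition

A *null Lagrangian* is a quadratic form $\mathcal N$ on $n\times d$ matrices that vanishes on rank-one matrices. By Plancherel's theorem, $\int\mathcal N(\nabla V)\,dx=0$ for all $V\in H^1(\mathbb R^d)^n$.

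For a cube $P$, let $a^P$ be the energy with the $x$-integration restricted to $P$. Call $w\in L_2(P)^n$ *admissible* if it vanishes within distance one of $\partial P$. The *apparent stiffness* of $P$ under affine boundary displacement is
$$A_P(F)=|P|^{-1}\inf\{a^P(Fx+w):w\text{ admissible}\}.$$

**Theorem 4.** Let $C$ be stable. Suppose that there are a null Lagrangian $\mathcal N$ and numbers $\varepsilon>0$, $r_0\ge1$ such that
$$A_P(F)+\mathcal N(F)\ge\varepsilon|F|^2 \tag{7.1}$$
for all $F$ and all cubes $P$ of side at least $r_0$. Then for all sufficiently large $\ell$ we can write $a=\sum_ja_j$, where $a_j$ depends only on $u|_{Q_j}$ and is bounded above and below by positive multiples of $E_j$. The multiples and the threshold for $\ell$ depend only on $d,n,J,\kappa,\mathcal N,\varepsilon,r_0$.

*Proof.* In this proof, implied constants may depend on the listed data.

**A form that is nonnegative on each cube.** Define
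$$\mathcal S\Phi(x)=-\int\Phi(x,z)\otimes\nabla\rho(z)\,dz,$$
so that $\mathcal S(Du)=\nabla U$ and $\mathcal S(Fz)=F$. For $\lambda>0$, set
$$b(\Phi)=\int\Big(\frac{\Phi\cdot C(x,x+z)\Phi}{J(z)}-\lambda|\Phi|^2\Big)d\nu+\int\mathcal N(\mathcal S\Phi)\,dx .$$
Let $b^P$ denote the part with $x\in P$.

For admissible $w$ we have $\int_P\mathcal N(\mathcal S(Fz+Dw))=|P|\mathcal N(F)$. If $P$ has side at least $r_0$, the quantity $a^P(Fx+w)+|P|\mathcal N(F)$ has two lower bounds. By (7.1) it is at least $\varepsilon|P||F|^2$. By stability and Young's inequality it is at least $E(w)/(2\kappa)-O(|P||F|^2)$. It therefore controls $E(w)+|P||F|^2$, and we can fix $\lambda>0$ so that
$$b^P(Fz+Dw)\ge0 . \tag{7.2}$$

Put $a_j(u)=b(\varphi_jDu)+\lambda E_j(u)$. These forms sum to $a$ and satisfy the upper bound. For the lower bound, it suffices to show the following for each $\eta\in(0,1/4)$: if $\ell$ is large and $E_Q(u)=1$, then $b(\varphi_0Du)\ge-O(\eta)$.

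**Separation of scales.** By Lemma 1, $\varphi_0Du=Dv+gz+Z$ with $\|Dv\|\lesssim1$. Let $\tau_m=\eta^{4m}/r_0$ and $M=\lceil\eta^{-2}\rceil$, and assume $\ell\ge1/\tau_{M+1}$.

For some $1\le m\le M$, the frequencies $\tau_{m+1}<|\xi|\le\tau_m$ contribute $O(\eta^2)$ to $\|Dv\|^2$. Let $v_-$ and $v_+$ be the parts of $v$ below and above this band, and put $h=\nabla v_-+g$. Plancherel's theorem gives
$$\|\varphi_0Du-hz-Dv_+\|\lesssim\eta,\qquad\|\nabla h\|\lesssim\tau_{m+1},\qquad\|v_+\|\lesssim1/\tau_m .$$

Take a grid of cubes of side $r=\eta/\tau_{m+1}\ge r_0$. Replacing $h$ by its mean on each cube causes an error $O(r\tau_{m+1})=O(\eta)$.

Let $\zeta$ be a periodic cutoff that vanishes within distance one of the faces, equals one beyond distance $\eta^2r$, and has gradient $O(1/(\eta^2r))$. Averaging over translates of the grid, we find one for which $\|(1-\zeta)Dv_+\|\lesssim\eta$. Also
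$$\|v_+(x+z)D\zeta\|\lesssim\frac1{\tau_m\eta^2r}=\eta .$$
Thus $\varphi_0Du$ is within $O(\eta)$ of a field that has the form $Fz+Dw$ on every cube $P$ of the grid, with $w=1_P\zeta v_+$ admissible. Summing (7.2) over the grid completes the proof. ∎

**Remark 5.** For $n=d$, condition (7.1) holds whenever the apparent elastic moduli of large cubes are uniformly positive, that is, $A_P(F)\ge2\varepsilon|\operatorname{sym}F|^2$. Take $\mathcal N(F)=\varepsilon[(\operatorname{tr}F)^2-\operatorname{tr}(F^2)]$.

### 7.2. Homogeneous materials

For $C=C(x'-x)$, define the acoustic form
$$q(p,\xi)=\frac12\int(\xi\cdot z)^2\,p\cdot C(z)p\,dz .$$
Call $q$ *polyconvex* if it is a sum of squares of bilinear forms in $(p,\xi)$. Call it *strictly polyconvex* if $q-\varepsilon|p|^2|\xi|^2$ is polyconvex for some $\varepsilon>0$.

We use two classical facts. Every nonnegative biquadratic form is a sum of squares when $\min(n,d)\le2$ [18]. For $n=d=3$, there is a nonnegative biquadratic form that is not a sum of squares [18, 19].

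**Theorem 5.** Let $C$ be homogeneous and stable.

1. If $q$ is strictly polyconvex, the conclusion of Theorem 4 holds. This is always the case when $\min(n,d)\le2$.
2. If splittings of a fixed size exist on $\Omega_L$ for arbitrarily large $L$, then $q$ is polyconvex.

For $n=d=3$, there are homogeneous stable kernels that violate this necessary condition.

*Proof.* For admissible $w$ we have $\int_PDw(x,z)\,dx=0$ for each $z$. Hence
$$a^P(Fx+w)=a^P(Fx)+a(w),\qquad A_P(F)=\frac12\int Fz\cdot C(z)Fz\,dz .$$
Strict polyconvexity provides a quadratic form $W\ge\varepsilon|F|^2$ with $W(p\otimes\xi)=q(p,\xi)$. Then $\mathcal N=W-A_P$ is a null Lagrangian satisfying (7.1). Stability implies $q\ge c|p|^2|\xi|^2$ for some $c>0$, so strict polyconvexity is automatic when $\min(n,d)\le2$. This proves 1.

For 2, group the pieces of a splitting of size $H$ into forms $a_j$ on the cubes $H(j+[-2,2]^d)$. The averages
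$$\bar a_L(f)=|\Omega_L|^{-1}\sum_ja_j\big(1_{\Omega_L}f(\cdot-Hj)\big),\qquad f\in L_2([-2H,2H]^d)^n,$$
are nonnegative and bounded uniformly in $L$. Let $\bar a$ be a weak operator limit. Translation multiplies a plane wave by a number of modulus one, so
$$\bar a(pe^{\mathrm i\xi\cdot x})=\lim|\Omega_L|^{-1}a(1_{\Omega_L}pe^{\mathrm i\xi\cdot x})=\int(1-\cos\xi\cdot z)\,p\cdot C(z)p\,dz .$$
Taking $\xi=0$ shows that $\bar a$ vanishes on constants. Now replace $\xi$ by $t\xi$, subtract the constant $p$, divide by $t^2$ and let $t\to0$. This gives $\bar a((\xi\cdot x)p)=q(p,\xi)$. Thus $q$ is the restriction to rank-one matrices of the nonnegative form $F\mapsto\bar a(Fx)$, and is a sum of squares.

Finally, let $q_0$ be nonnegative and not a sum of squares. Write $q_0(p,\xi)=W(p\otimes\xi)$, with coefficients symmetric as in Lemma 2. By Plancherel's theorem,
$$a(u)=\int W(\nabla U)\,dx+\varepsilon E(u)\ge\varepsilon E(u).$$
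After division by a constant, its kernel is homogeneous and stable. The acoustic form of $a$ is $q_0+O(\varepsilon)$. Since the cone of sums of squares is closed, this form is not polyconvex for small $\varepsilon$. ∎

### 7.3. Heterogeneous materials

Heterogeneity creates an obstruction already in the plane, because different regions may require different null Lagrangians. The example uses the smallness of Jacobians against slowly varying weights, which is familiar from [20, 24].

**Theorem 6.** For all $n,d\ge2$ there is a stable kernel with the following property. For every $H$, it has no splitting of size $H$ on any sufficiently large $\Omega_L$.

*Proof.* Let $\det F$ denote the upper left $2\times2$ minor. Put $s=\sin(\beta\log|\bar x|)$ and
$$W_s(F)=F_{11}^2+F_{22}^2+s\,(F_{11}F_{22}+F_{12}F_{21}),\qquad a(u)=\int W_s(\nabla U)\,dx+\varepsilon E(u).$$
Lemma 2 applies. We first choose $\varepsilon$ small, and then $\beta$.

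**Stability.** We have $W_s(F)+s\det F=F_{11}^2+F_{22}^2+2sF_{11}F_{22}\ge0$. For smooth compactly supported $U$, integration by parts and Wirtinger's inequality on circles give
$$\Big|\int_{\mathbb R^2}s\det\nabla U\,d\bar x\Big|=\Big|\int_0^\infty s'(r)\int_0^{2\pi}U_1\partial_\theta U_2\,d\theta\,dr\Big|\le\frac\beta2\int_{\mathbb R^2}|\nabla U|^2d\bar x .$$
By (3.1) and density, $a\ge\varepsilon E/2$ if $\beta$ is a small multiple of $\varepsilon$. After division by a constant, the kernel is stable.

**The large-scale limit of a splitting.** Suppose that splittings of size $H\ge1$ exist on arbitrarily large cubes. Take the forms $a_j$ of Lemma 5, restricted to fields with two components. Let $L\to\infty$ through the integer powers of $e^{2\pi/\beta}$, so that $s(Ly)=s(y)$ for $y\in\mathbb R^2$. Define quadratic forms on $2\times2$ matrices by
$$M^L_y(F)=H^{-2}a_j(\bar x\mapsto F\bar x)\qquad\text{when }Ly\in H(j+[0,1)^2).$$
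They are nonnegative and uniformly bounded. A subsequence converges weak-$*$ in $L_\infty$ to some $M_y\ge0$.

Let $f\in C_c^\infty(\mathbb R^2)^2$. By properties 2 and 3, replacing $f(\cdot/L)$ on $P_j$ by its affine Taylor polynomial changes $a_j$ by $O(L^{-3})$. Only $O(L^2)$ squares contribute, with constants depending on $f$ and $H$. Therefore
$$\int M_y(\nabla f)\,dy=\lim a^\flat(f(\cdot/L))=\int(W_{s(y)}+\varepsilon W_J)(\nabla f)\,dy,$$
where $W_J(F)=\frac12\int J(z)|F\bar z|^2dz$.

Test this identity with $f=\tau^{-1}\zeta(y)\,p\,e^{\mathrm i\tau\xi\cdot y}$ and let $\tau\to\infty$. It follows that $M_y-W_{s(y)}-\varepsilon W_J$ vanishes on rank-one matrices for almost every $y$. It therefore equals $t(y)\det$ for a bounded function $t$, and $\int t\det\nabla f=0$ for all $f$. Taking $f_1$ equal to either coordinate near the support of $f_2$ shows that $t$ is constant.

Evaluate $M_y\ge0$ at the two matrices with zero diagonal, $F_{12}=1$ and $F_{21}=\pm1$. This gives $|s(y)-t|\lesssim\varepsilon$ almost everywhere. Since $s$ is continuous away from the origin and takes both values $\pm1$, this is impossible for small $\varepsilon$. ∎

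## 8. Conclusions and Future Work

The table collects the results, with the horizon restored.

| Class of kernels | Subdomain size that works on all bounded domains |
|---|---|
| Nonnegative kernels (bond sharing [2]) | $O(\delta)$ |
| Scalar, $\kappa$-stable | $\delta\exp(O(\sqrt\kappa))$; the worst-case order of the exponent is optimal for $d\ge2$ |
| Stable systems satisfying (7.1) | finite |
| Homogeneous stable systems, $\min(n,d)\le2$ | finite |
| Homogeneous stable systems, $n=d=3$ | finite if strictly polyconvex; none if not polyconvex |
| Heterogeneous stable systems, $n,d\ge2$ | none in general |

For scalar problems, stability is thus enough to set up substructuring with Neumann problems. Its cost is a minimum subdomain size that can be exponentially larger than the horizon. For systems, a well-posed Dirichlet problem may have no local nonnegative splitting at all.

The negative results concern exact splittings. They do not prevent preconditioning $a$ by a solver for $E$, at the cost of a factor $\kappa$ in the condition number.

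Several questions remain open. We assumed stability on the whole space, and have not treated kernels that are stable only under a volume constraint on one domain. The counterexamples of §7 use general symmetric tensor kernels, and we do not know whether central forces alone can produce them. Theorem 5 leaves open the case of polyconvex forms that are not strictly polyconvex. Finally, we have not performed numerical experiments, which could show how wide the blending region must be for kernels learned from data.

## References

1. B. Aksoylu, M. L. Parks, Variational theory and domain decomposition for nonlocal problems, *Appl. Math. Comput.* 217 (2011); arXiv:0909.4504.
2. G. Capodaglio, M. D'Elia, M. Gunzburger, P. Bochev, M. Klar, C. Vollmann, A general framework for substructuring-based domain decomposition methods for models having nonlocal interactions, arXiv:2008.11780.
3. X. Xu, C. Glusa, M. D'Elia, J. T. Foster, A FETI approach to domain decomposition for meshfree discretizations of nonlocal problems, arXiv:2105.07309.
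4. M. Klar, G. Capodaglio, M. D'Elia, C. Glusa, M. Gunzburger, C. Vollmann, A scalable domain decomposition method for FEM discretizations of nonlocal equations of integrable and fractional type, arXiv:2306.00094.
5. S. A. Silling, Reformulation of elasticity theory for discontinuities and long-range forces, *J. Mech. Phys. Solids* 48 (2000).
6. T. Mengesha, Q. Du, Analysis of a scalar nonlocal peridynamic model with a sign changing kernel, *Discrete Contin. Dyn. Syst. B* 18 (2013).
7. H. You, Y. Yu, N. Trask, M. Gulian, M. D'Elia, Data-driven learning of robust nonlocal physics from high-fidelity synthetic data, arXiv:2005.10076.
8. Q. Du, X. Tian, Stability of nonlocal Dirichlet integrals and implications for peridynamic correspondence material modeling, arXiv:1710.05119.
9. J. Agler, J. W. Helton, S. McCullough, L. Rodman, Positive semidefinite matrices with a given sparsity pattern, *Linear Algebra Appl.* 107 (1988).
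10. H. Al Daas, L. Grigori, A class of efficient locally constructed preconditioners based on coarse spaces, *SIAM J. Matrix Anal. Appl.* 40 (2019).
11. L. Gouarin, N. Spillane, Fully algebraic domain decomposition preconditioners with adaptive spectral bounds, *Electron. Trans. Numer. Anal.* 60 (2024).
12. M. A. Dritschel, On factorization of trigonometric polynomials, *Integral Equations Operator Theory* 49 (2004).
13. X. H. Li, C. Ortner, A. V. Shapeev, B. Van Koten, Analysis of blended atomistic/continuum hybrid methods, *Numer. Math.* 134 (2016).
14. J. Nash, $C^1$ isometric imbeddings, *Ann. of Math.* 60 (1954).
15. M. Hanke, Accelerated Landweber iterations for the solution of ill-posed equations, *Numer. Math.* 60 (1991).
16. J. Xu, The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids, *Computing* 56 (1996).
17. N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, *Ann. Scuola Norm. Sup. Pisa* 17 (1963).
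18. F. J. Terpstra, Die Darstellung biquadratischer Formen als Summen von Quadraten mit Anwendung auf die Variationsrechnung, *Math. Ann.* 116 (1939).
19. M.-D. Choi, Positive semidefinite biquadratic forms, *Linear Algebra Appl.* 12 (1975).
20. J. J. Bevan, M. Kružík, J. Valdman, Hadamard's inequality in the mean, *Nonlinear Anal.* 243 (2024).
21. J. Mandel, C. R. Dohrmann, R. Tezaur, An algebraic theory for primal and dual substructuring methods by constraints, *Appl. Numer. Math.* 54 (2005).
22. A. Toselli, O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.
23. N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, R. Scheichl, Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps, *Numer. Math.* 126 (2014).
24. R. Coifman, P.-L. Lions, Y. Meyer, S. Semmes, Compensated compactness and Hardy spaces, *J. Math. Pures Appl.* 72 (1993).
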